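\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{On Corrupted Half-Spaces, Phantom Caps, and the Limits of Learning on the Integer Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold on the integer line can be recovered from randomly flipped labels with a bounded expected number of mistakes, however long the line. We show that this extends to half-planes on the square grid, and to no higher dimension. On $\{0,\dots,n\}^d$ with $d\ge3$ and flip probability $q=1-p$, the minimax number of mistakes is $(d-2+o(1))\log\log n/D(q\|p)$. We also find the exact asymptotics for the hardest design inside the grid.
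\end{abstract}

\section{Introduction and previous work}

This paper asks how much of the theory of corrupted processes on the integer line survives on the integer lattice. Berend, Kontorovich, Reyzin and Robinson \cite{BKRR} flip each label independently with probability $q=1-p<1/2$ and study the number $T$ of points misclassified by empirical risk minimization (ERM). For thresholds, their random walk analysis gives $\P(T\ge t)=O((4pq)^{t/2})$, whatever the number $n$ of points. For intervals, the noise creates \emph{phantoms}, and their bound acquires a factor $n$. They propose half-spaces as the next class to study.

We show that half-spaces on the grid $\{0,\dots,n\}^d$ behave like thresholds when $d=2$. For $d\ge3$, phantoms appear along the boundary of a suitable lattice hyperplane section, and they force \emph{every} learner to make about $(d-2)\log\log n/D(q\|p)$ mistakes. This lower bound is attained, constant included. An adversary who may delete grid points can raise the number of mistakes to about $\frac{d(d-1)}{d+1}\log n/D(q\|p)$, and no further.

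Section~\ref{sec:half} states these results and constructs the phantoms. Section~\ref{sec:count} counts the half-spaces near a given one. Section~\ref{sec:learn} turns these counts into a learner that meets the lower bounds.

\subsection{Learning with corrupted labels}

The VC bounds of Massart and N\'ed\'elec \cite{MN}, transferred to a fixed design in the grid, give $O(\log n)$ mistakes. Zhivotovskiy and Hanneke \cite{ZH} refine such bounds through local entropy. Their complexity measure is a maximum over point sets, so it does not separate the full grid from its subsets, and their bounds hold up to constant factors. On the line, the constant $D(q\|p)$ appears on one side of the phantom theorem \cite[Theorem 7]{BKRR}. It comes from the classical law for maximal segment scores \cite{KA}.

\subsection{Half-spaces on the lattice}

The closest earlier results are noiseless. The largest number of grid half-spaces that differ from a given one at a single point, that is, the teaching dimension, is $\Theta(\log^{d-2}n)$. The lower bound is due to Shevchenko and Zolotykh \cite{SZ} and the upper bound to Chirkov and Zolotykh \cite{CZ}. Under noise we must allow $k\to\infty$ changed points, and we need the exponent to remain $d-2$.

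Our construction in the cube uses a random congruence, as Veselov did for vertices of knapsack polytopes (see \cite{Z}). Our construction in the ball follows the flatness argument of B\'ar\'any and Larman \cite{BL}. Other borrowed ideas are credited where they are used.

\section{Corrupted half-spaces}\label{sec:half}

Fix $d\ge2$ and $0<q=1-p<1/2$, and put
\[
D=D(q\|p)=(p-q)\log(p/q).
\]
Logarithms are natural. Implied constants, and the constant $C$, which may change from line to line, depend only on the fixed parameters.

For a finite design $S\subset\R^d$, let $\cH(S)$ be the set of labelings $\sign w$, where $w$ is an affine function with no zero on $S$. Let $f\sd g$ be the set of points where $f$ and $g$ differ. A learner knows $S$ and $q$, and sees the labels of a target $f\in\cH(S)$, each flipped independently with probability $q$. It outputs a labeling $\hat f$, possibly at random, and its loss is $T=|f\sd\hat f|$. It is \emph{proper} if $\hat f\in\cH(S)$ always.

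We say that designs $S_n$ have \emph{cutoff} $t_n$ if the following hold as $n\to\infty$.
\begin{enumerate}
\item[(L)] For every $\eps>0$ and all learners, proper or not, $\max_f\P(T\ge(1-\eps)t_n)\to1$.
\item[(U)] Some proper learners satisfy $\max_f\E(T-t_n)_+=o(t_n)$.
\end{enumerate}
In that case the minimax value of $\E T$ is $(1+o(1))t_n$. So is the best accuracy attainable with any fixed confidence in $(0,1)$.

\begin{theorem}\label{thm:cube}
Let $S_n=\{0,\dots,n\}^d$.
\begin{enumerate}
\item If $d\ge3$, then $S_n$ has cutoff $\dfrac{(d-2)\log\log n}{D}$.
\item If $d=2$, every ERM learner satisfies $\P(T\ge t)\le Ct^C(4pq)^{t/2}$ for all targets and all $n,t\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ball}
The designs $\{x\in\Z^d:|x|\le n\}$ have cutoff
\[
t_n=\frac{d(d-1)}{d+1}\cdot\frac{\log n}{D}.
\]
Moreover, {\rm(U)} holds with this $t_n$ for arbitrary designs $S_n\subseteq\Z^d\cap[-n,n]^d$.
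\end{theorem}

We will repeatedly use Khinchin's flatness theorem (see \cite{KL}). If a convex body $K\subset\R^r$ misses a translate of a lattice $\Lambda$, then some nonzero $\xi$ in the dual lattice $\Lambda^*$ has \emph{width} $\max_{x,y\in K}\xi\cdot(x-y)\le C(r)$. A body with at most $k$ points of $\Lambda$ misses a coset of $(k+1)\Lambda$, so it has width at most $C(r)(k+1)$ for some such $\xi$.

\subsection{Phantom caps}

Say that $S$ \emph{has $N$ caps of size $k$} if there are $f_0,f_1,\dots,f_N\in\cH(S)$ such that the sets $A_i=f_0\sd f_i$, $i\ge1$, are pairwise disjoint and have size $k$.

\begin{lemma}\label{lem:phantom}
If $S$ has $N$ caps of size $k$, then every learner satisfies
\[
\min_f\P(T<k)\le e^{kD+k^{2/3}}/N+Ck^{-1/3}.
\]
\end{lemma}
\begin{proof}
Write $\P_i$ for the law under target $f_i$, and let $G_i$ be the event $|f_i\sd\hat f|<k$. On $G_i$, more than half of $f_0\sd\hat f$ lies in $A_i$, so $G_1,\dots,G_N$ are disjoint. Under $\P_i$, the variable $\log(d\P_i/d\P_0)$ has mean $kD$ and variance $O(k)$. Chebyshev's inequality gives $\P_i(G_i)\le e^{kD+k^{2/3}}\P_0(G_i)+Ck^{-1/3}$. Now average over $i$.
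\end{proof}

\subsection{Caps in the cube}

\begin{lemma}\label{lem:cubecaps}
Let $d\ge3$, $1\le k\le\log n$ and $n$ be large. Then $\{0,\dots,n\}^d$ has $\Omega((\log n/\log\log n)^{d-2})$ caps of size $k$.
\end{lemma}
\begin{proof}
Let $r=d-1$ and take a prime $m\in[n/(2d),n/d]$. Draw $c_0$ and $c=(c_1,\dots,c_r)$ with independent uniform entries in $\{0,\dots,m-1\}$. \emph{Mark} $z\in\{0,\dots,m-1\}^r$ if $m$ divides $c_0+c\cdot z$. The marks are pairwise independent, each with probability $1/m$. A marked $z$ lifts to a unique grid point on the hyperplane
\[
\psi(z,x_d):=mx_d-c_0-c\cdot z=0,
\]
since $0\le x_d\le1+rm\le n$.

Put $R=\lceil\log_2(4km)\rceil$ and $\nu=\lceil2r\log_2\log n\rceil$. Let $\mathcal I$ be the set of $s\in\Z^r$ with $\sum_j s_j=R$ such that $s_1,\dots,s_{r-1}$ are multiples of $\nu$ in $[R/(2r),R/r]$. Then $|\mathcal I|=\Theta((\log n/\log\log n)^{r-1})$, and $0\le s_j\le3R/4$ for all $j$. Define
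\[
\Delta_s=\Big\{z\in\Z_{\ge0}^r:\sum_jz_j2^{-s_j}<r\Big\}.
\]
This set contains the integer points of $\prod_j[0,2^{s_j})$, and it lies in $\prod_j[0,r2^{s_j})\subset[0,m)^r$.

The number of marks in $\Delta_s$ has mean at least $4k$ and variance at most its mean. It is therefore less than $k$ with probability at most $4/9$. For $s'\ne s$ we have $|\Delta_s\cap\Delta_{s'}|\le r^r2^{R-\nu}$. So $\Delta_s$ shares a marked point with another $\Delta_{s'}$ with probability $O(|\mathcal I|k2^{-\nu})=o(1)$. Hence we can fix $c_0,c$ so that at least half of the $\Delta_s$ contain at least $k$ marked points and share none.

For each such $s$, order the grid points on $\{\psi=0\}$ by a small generic perturbation of $\sum_jz_j2^{-s_j}$, and let $A_s$ consist of the first $k$. These are lifts of marked points of $\Delta_s$, so the $A_s$ are disjoint. Some affine $\lambda$ is positive on $A_s$ and negative on the other grid points of the hyperplane. As $\psi$ is integer-valued on the grid, for small $\tau>0$ the labeling $\sign(\psi+\tau\lambda)$ differs from $f_0=\sign(\psi-\frac12)$ exactly on $A_s$.
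\end{proof}

\subsection{Caps in the ball}

\begin{lemma}\label{lem:ballcaps}
Let $1\le k\le\log^2n$ and $n$ be large. Then $\{x\in\Z^d:|x|\le n\}$ has $\Omega((n/k)^{d(d-1)/(d+1)})$ caps of size $k$.
\end{lemma}
\begin{proof}
Let $\omega=C_0(k/n)^{d/(d+1)}$. For a unit vector $v$, let $K_v=\{x\in\R^d:|x|\le n,\ x\cdot v\ge n(1-\omega^2)\}$. This body has height $n\omega^2$ and base radius at least $n\omega$. If it has fewer than $k$ integer points, flatness gives a nonzero $\xi\in\Z^d$ with $|\xi|\le Ck/(n\omega^2)$ whose component orthogonal to $v$ has length at most $Ck/(n\omega)$. The normalized measure of such $v$ is at most
\[
\sum_{0<|\xi|\le Ck/(n\omega^2)}C\Big(\frac{k}{n\omega|\xi|}\Big)^{d-1}\le\frac{Ck^d}{n^d\omega^{d+1}}\le\frac12
\]
when $C_0$ is large. Among the other directions, choose $\Omega(\omega^{1-d})$ at mutual distance at least $3\omega$. The corresponding bodies are disjoint, because $K_v$ lies within $\sqrt2n\omega$ of $nv$. From each, cut off the $k$ highest design points in a generic direction close to $v$, and take $f_0\equiv-1$.
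\end{proof}

\section{Nearby half-spaces}\label{sec:count}

We next show that the two constructions are essentially the richest possible. Let
\[
B(f,k)=\{g\in\cH(S):|f\sd g|\le k\}.
\]

\begin{theorem}\label{thm:count}
For all $f\in\cH(S)$ and integers $k\ge1$,
\[
|B(f,k)|\le Ck^C\times
\begin{cases}
1,&S=\{0,\dots,n\}^2,\\
(\log n)^{d-2}(\log\log n)^C,&S=\{0,\dots,n\}^d,\ n\ge16,\\
n^{d(d-1)/(d+1)},&S\subseteq\Z^d\cap[-n,n]^d.
\end{cases}
\]
\end{theorem}

The proof rests on two lemmas.

\subsection{Few parallel layers}

\begin{lemma}\label{lem:layers}
Let $S=\{0,\dots,n\}^d$, and let $A$ be the union of the sets $f\sd g$ over $g\in B(f,k)$. For some nonzero $\xi\in\Z^d$, the function $x\mapsto\xi\cdot x$ takes $O(k)$ values on $A$.
\end{lemma}
\begin{proof}
Call $f$ \emph{thin} if, for some $j$, it has $O(k)$ negative points on every grid line parallel to $e_j$. Every $g\in B(f,k)$ then has the same property. The negative points of a half-space form an end segment of each line, so $\xi=e_j$ works.

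Let $Q=[0,n]^d$ and $f=\sign w$. Replacing $f$ by $-f$ if needed, assume $h:=-\min_Qw\le\max_Qw$. If $h\le0$, then $f$ is thin. So assume $h>0$ and $A\neq\emptyset$. Let $x$ maximize $|w|$ on $A$, say $x\in f\sd g$ with $g=\sign w'\in B(f,k)$. After a perturbation, $w'$ is not proportional to $w$. Set
\[
\delta=\min(h,|w(x)|),\qquad\Sigma=Q\cap\{|w|\le\delta\},\qquad Q_0=Q\cap\{w=0\}.
\]
Both levels $w=\pm\delta$ meet $Q$.

There is a $z\in Q$ with $|w(z)|=\delta$ and $w(z)w'(z)\le0$. Indeed, if $|w(x)|\le h$, take $z=x$. Otherwise $w(x)>h$ and $w'(x)<0$. Let $o$ minimize $w$ on $Q$. Take $z=o$ if $w'(o)\ge0$, and otherwise take the point of $[o,x]$ where $w=h$.

Choose $s\ge0$ so that $w''=w'+sw$ vanishes at $z$. Since $ww''<0$ implies $ww'<0$, the set $Q\cap\{ww''<0\}$ has at most $k$ integer points. Let $M=\max_{Q_0}|w''|$, which is positive because $w''$ is not proportional to $w$.

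Suppose $y,y'\in\Sigma$, $|w(y')|=\delta$ and $w(y)w(y')\le0$. Then $ty+(1-t)y'\in Q_0$ for some $t\ge1/2$, so $|w''(y)|\le2M+|w''(y')|$. Apply this first with $y'=z$, and then with $y'$ on the opposite level. It gives $|w''|\le4M$ throughout $\Sigma$.

Take $y_0\in Q_0$ with $|w''(y_0)|=M$, and $y_1\in Q$ with $w(y_1)=-\delta\sign w''(y_0)$. On the body
\[
\tfrac56y_0+\tfrac19y_1+\tfrac1{18}\Sigma\subset Q,
\]
$w''$ has the sign of $w''(y_0)$ and $w$ has the opposite sign. So this body has at most $k$ integer points. By flatness, $\Sigma$ has width $O(k)$ for some nonzero $\xi\in\Z^d$.

If $\delta=|w(x)|$, then $A\subseteq\Sigma$ and we are done. Otherwise $\Sigma$ contains all negative points of $f$, so $f$ is thin for any $j$ with $\xi_j\ne0$.
\end{proof}

\subsection{Minimizers in a lattice}

The integer hull of a polytope in $\R^r$ with boundedly many inequalities of bit size $L$ has $O(L^{r-1})$ vertices \cite{CHKM}. We need a version in which the exponent depends only on the dimension of a family of objectives. The proof uses the logarithmic coordinates of \cite{CHKM}, and repeated flatness in the manner of Lenstra \cite{Len}.

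\begin{lemma}\label{lem:min}
Fix $r$, $F$ and $u\ge1$. Let $\Lambda'$ be a translate of a lattice $\Lambda\subset\R^r$. Let $P$ be a polytope given by at most $F$ inequalities, with $|(P-P)\cap\Lambda|\le e^L$ and $L\ge3$. Let $U\subseteq\R^r$ be a subspace of dimension at most $u$. Call $x$ a \emph{minimizer} if it is the unique minimum point of $y\mapsto a\cdot y$ on $P\cap\Lambda'$ for some $a=a(x)\in U$. There are at most $CL^{u-1}(\log L)^C$ minimizers.
\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. A minimizer remains one in any subpolytope containing it. Call a polytope \emph{small} if its volume is below $\det\Lambda/r!$. Its points of $\Lambda'$ then span a proper affine subspace, so the induction hypothesis applies to it.

A full-dimensional polytope with $O(1)$ facets is a union of $O(1)$ parallelepipeds \cite[Lemmas 1 and 2]{CZ}. After affine maps and reflections, we may therefore take $P=[0,1]^r$ and count minimizers in $[0,\frac12]^r$. Some translate of $\Lambda$ has at least $1/\det\Lambda$ points in $P$, so $\det\Lambda\ge e^{-L}$. By the case of small polytopes, we may assume $\det\Lambda\le r!$ and count only minimizers with all $x_j\ge e^{-L}/(2r!)$.

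The box $\prod_j[-x_j,x_j]$ contains no nonzero $v\in\Lambda$, since $x\pm v$ would both lie in $P$. By Minkowski's theorem and the bounds above,
\[
\sigma(x):=\log\Big(\det\Lambda\Big/\prod_jx_j\Big)\in[0,CL].
\]
For $\phi\in\R^r$ write $\phi^x=(\phi_jx_j)_j$. For a subspace $\Xi$ put
\[
\mu_j^x(\Xi)=\max\{|\phi^x_j|:\phi\in\Xi,\ |\phi^x|\le1\}.
\]

\emph{Step 1: dual vectors.} For each minimizer $x$ we construct linearly independent $\xi_1,\dots,\xi_r\in\Lambda^*$, depending on $x$. Let $\Xi_i$ be the span of $\xi_1,\dots,\xi_{i-1}$. Let $b_i$ be the unit vector along the component of $a(x)^x$ orthogonal to $\Xi_i^x$, or $0$ if that component vanishes. We will have
\begin{equation}\label{eq:cert}
|\xi_i^x|\le C,\qquad|\xi^x_{ij}|\le C\big(|b_{ij}|+x_j+\mu^x_j(\Xi_i)\big)\quad\text{for all }i,j.
\end{equation}

Suppose $\xi_1,\dots,\xi_{i-1}$ are given. Let $\Gamma=\{(v_j/x_j)_j:v\in\Lambda\}$, so that $\Gamma^*=\{\xi^x:\xi\in\Lambda^*\}$. Let $\Pi$ be the orthogonal projection onto $V=(\Xi_i^x)^\perp$. Then $\Gamma\cap V$ is a lattice in $V$ with dual $\Pi\Gamma^*$, and $|e_j-\Pi e_j|=\mu_j^x(\Xi_i)$. Let $\omega_j\in(0,3]$ be the sum in parentheses in \eqref{eq:cert}, and consider the following convex body in $V$:
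\[
K=\Big\{-\tfrac14b_i+\sum_jt_j\Pi e_j:0\le t_j\le\frac1{4r\omega_j}\Big\}.
\]
Each $v\in K$ satisfies $b_i\cdot v\le0$ and $|v_j-t_j|\le\frac12$. So the point $(x_j(1+v_j))_j$ lies in $P$, and its objective value is at most that of $x$. Hence $K\cap\Gamma\subseteq\{0\}$.

Flatness gives a nonzero $\eta\in\Pi\Gamma^*$ with $|\eta_j|\le C\omega_j$ for all $j$. Choose $\xi_i\in\Lambda^*$ with $\Pi\xi_i^x=\eta$. Subtracting an integer combination of the earlier vectors, we can ensure $|\xi_i^x-\eta|\le C$. As $\xi_i^x-\eta\in\Xi_i^x$, this proves \eqref{eq:cert}.

\emph{Step 2: spans.} Suppose $\Xi$ is spanned by vectors $\zeta\in\Lambda^*$ with $|\zeta^x|\le R$ and $|\zeta_j^x|\le\tau$, where $R\ge1$. Then
\begin{equation}\label{eq:span}
\mu^x_j(\Xi)\le Ce^{\sigma(x)}R^r\tau.
\end{equation}
To see this, choose a basis of $\Xi^x$ among the $\zeta^x$ and complete it with some of the $\xi_i^x$. Its determinant has absolute value at least $\det\Gamma^*=e^{-\sigma(x)}$. By Cramer's rule, a unit vector of $\Xi^x$ has coefficients at most $Ce^{\sigma(x)}R^r$ in this basis.

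\emph{Step 3: scales.} We measure diameters in the metric $\max_j|\log(x_j/y_j)|$. Any set can be split into $O(1)$ parts so as to reduce its diameter by a given constant factor.

Let $L'=O(L)$ be a power of $2$, at least $L$, that exceeds every $\sigma(x)$ and the diameter of our set of minimizers. Put $\beta_{ij}=-\log|\xi_{ij}^x|$. Classify the minimizers by recording, for each of $\sigma$ and the $\beta_{ij}$, which of the intervals
\[
(-\infty,1],\ (1,2],\ (2,4],\ \dots,\ (L'/2,L'],\ (L',\infty]
\]
contains it. There are $O((\log L)^{r^2+1})$ classes. Fix a class $X$, and let $s$ be the right endpoint of the interval containing $\sigma$.

\smallskip
\noindent\textbf{Claim.} \emph{Let $s\le\ell\le H\le L'$ be powers of $2$ with no $\beta_{ij}$ in $(\ell,H]$. Any $Y\subseteq X$ of diameter at most $H$ splits into $O((H/\ell)^{u-1})$ parts of diameter at most $\ell$.}
\smallskip

Let $h=H/C_1$, with $C_1$ a large constant. We may assume that $h\ge\ell$ and that $Y$ has diameter at most $h$. It suffices to reach diameter $O(\ell)$.

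Let $i(j)$ be the least $i$ with $\beta_{ij}\le\ell$. It exists, since otherwise \eqref{eq:span} for $\Xi=\R^r$ gives $1\le Ce^{\ell-H}$. For $i=i(j)$, \eqref{eq:span} gives $\mu_j^x(\Xi_i)\le Ce^{\ell-H}$. Then \eqref{eq:cert} gives $|b_{ij}|+x_j\ge2e^{-C_2\ell}$, where $C_2$ does not depend on $C_1$.

Splitting $Y$ into $2^r$ parts, we may assume that $J=\{j:x_j<e^{-C_2\ell}\}$ is the same for all $x\in Y$. For $j\notin J$, $\log x_j$ already varies by $O(\ell)$. For $j\in J$ we have
\begin{equation}\label{eq:b}
e^{-C_2\ell}\le|b_{i(j)j}|\le1.
\end{equation}
Call $\{j\in J:i(j)=i\}$ the $i$th \emph{block}.

We first control ratios within a block. Fix $o\in Y$ and let $\bar\Xi_i=\sum_{y\in Y}\Xi_i(y)$. For $j$ in the $i$th block, \eqref{eq:span} with $R=Ce^h$ and $\tau=e^{h-H}$ gives $\mu_j^o(\bar\Xi_i)\le e^{-H/2}$. Let $\gamma_j(\phi)$ be the $j$th coordinate of the projection of $\phi^o$ onto $(\bar\Xi_i^o)^\perp$. This linear form vanishes on $\bar\Xi_i$, and
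\[
|\gamma_j(\phi)-\phi_j^o|\le e^{-H/2}|\phi^o|.
\]
For $x\in Y$, write $a(x)\equiv\lambda\phi$ modulo $\Xi_i(x)$, with $\phi^x=b_i$ and $\lambda>0$. Then $|\phi^o|\le e^h$ and $|\phi_j^o|=|b_{ij}|o_j/x_j\ge e^{-(C_2+1)h}$. So $|\gamma_j(\phi)|$ is within a factor $2$ of $|\phi_j^o|$. By \eqref{eq:b}, for $j,j'$ in the same block,
\[
\log\left|\frac{\gamma_{j'}(a(x))}{\gamma_j(a(x))}\right|=\log\frac{x_j}{x_{j'}}-\log\frac{o_j}{o_{j'}}+O(\ell).
\]
In particular the left side is $O(H)$. Split $Y$ by the signs at $a(x)$ of all the forms $\gamma_{j'}\pm e^{m\ell}\gamma_j$, for integers $|m|\le CH/\ell$. These $O(H/\ell)$ linear forms have $O((H/\ell)^{u-1})$ sign patterns on $U$. On each part, $\log(x_j/x_{j'})$ varies by $O(\ell)$ whenever $j,j'$ share a block.

Now treat the nonempty blocks in increasing order of $i$. Suppose that on the current part $\log x_{j'}$ varies by $O(\ell)$ for all $j'$ in earlier blocks, and pick $j$ in the $i$th block. Assume the part contains a sequence of $r+1$ points whose $j$th coordinate falls by a factor of at least $e^{C_3\ell}$ at each step.

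Let $x$ precede $y$ in this sequence, and let $\zeta=\xi_i(x)$. If $i(j')\le i$, then $y_{j'}\le e^{O(\ell)}x_{j'}$. If $i(j')>i$, then $|\zeta^y_{j'}|\le e^{h-H}$. Hence
\[
|\zeta^y|\le e^{O(\ell)},\qquad|\zeta^y_j|\le Ce^{-C_3\ell},
\]
with constants independent of $C_3$. By \eqref{eq:span}, the span of these $\zeta$, over all $x$ preceding $y$, has $\mu_j^y\le e^{O(\ell)-C_3\ell}$. On the other hand, $\xi_i(y)^y$ has norm at most $C$, and its $j$th coordinate is at least $e^{-\ell}$ in absolute value. For large $C_3$, the vector $\xi_i(y)$ therefore lies outside that span. This yields $r+1$ independent vectors in $\R^r$, which is impossible.

So $r$ intervals of length $C_3\ell$ cover the values of $\log x_j$. Splitting accordingly controls the whole block. Doing this for every block proves the claim.

\emph{Step 4: conclusion.} At most $r^2$ of the dyadic intervals contain a $\beta_{ij}$. Descend from $L'$ to $s$, using the claim between these intervals and $O(1)$ parts to cross each of them. This splits $X$ into $O((L/s)^{u-1})$ parts, which we may take to have diameter at most $s/(4r)$.

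The part containing $x$ lies in $P'=P\cap\prod_j[0,e^{s/(4r)}x_j]$. Since $\prod_j[-x_j,x_j]$ has no nonzero vector of $\Lambda$, we have $|(P'-P')\cap\Lambda|\le e^{O(s)}$. If $s$ is below a suitable constant, the part has $O(1)$ points. Otherwise $\sigma(x)>s/2$, so $\vol P'\le e^{-s/4}\det\Lambda$ and $P'$ is small. By induction the part has $O(s^{u-1}(\log L)^C)$ points. Summing over parts and classes finishes the proof.
\end{proof}

\subsection{The count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
First let $S=\{0,\dots,n\}^d$ and $f=\sign w$. By Pajor's lemma \cite{Paj}, a finite family of sets shatters at least as many sets as it has members. A set shattered by $\{f\sd g:g\in B(f,k)\}$ has at most $d+1$ points and lies in one member. So it suffices to count the tuples $(x_1,\dots,x_{d+1})$, repetitions allowed, that lie in a common $f\sd g$.

Take $\xi$ from Lemma~\ref{lem:layers}. For each $i$, fix $\epsilon_i=f(x_i)$, the value $c_i=\xi\cdot x_i$, and the residue of $x_i$ modulo $k\Z^d$. There are $O(k^C)$ choices. Put
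\[
P_i=\{y\in[0,n]^d:\epsilon_iw(y)\ge0,\ \xi\cdot y=c_i\},
\]
and let $g(y)=\sign(a\cdot y+a_0)$. Every integer point $y\in P_i$ with $\epsilon_ia\cdot y\le\epsilon_ia\cdot x_i$ lies in $f\sd g$. If such a $y\ne x_i$ were congruent to $x_i$, the segment $[x_i,y]$ would contain $k+1$ points of $f\sd g$.

Hence the tuple uniquely minimizes $\sum_i\epsilon_ia\cdot y_i$ over a fixed coset of $k\Z^{d(d+1)}$ in $\prod_iP_i$. Since $\xi\cdot y$ is constant on each $P_i$, we may replace $a$ by its projection onto $\xi^\perp$. The objectives then lie in a space of dimension $d-1$. For $d=2$ there are at most three minimizers. For general $d$, apply Lemma~\ref{lem:min} with $u=d-1$ and $L=O(\log n)$.

Now let $S\subseteq\Z^d\cap[-n,n]^d$. Fix the number of positive points of $g\in B(f,k)$, in one of $2k+1$ ways. Following Chow \cite{Chow}, put $\chi(g)=\sum_{g(x)=1}x$. If $g(y)=\sign(a\cdot y+a_0)$ and $g'\ne g$ has equally many positive points, then $a\cdot\chi(g)>a\cdot\chi(g')$. So the $\chi(g)$ are distinct vertices of a lattice polytope in $\chi(f)+[-kn,kn]^d$.

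By Andrews' theorem \cite{And}, a full-dimensional lattice polytope in $\R^r$ of volume $v$ has $O(v^{(r-1)/(r+1)})$ vertices. Project our polytope injectively onto a coordinate subspace of its own dimension. The theorem then gives $O((kn)^{d(d-1)/(d+1)})$ vertices.
\end{proof}

\section{Optimal learning under adversarial design}\label{sec:learn}

In this section $S\subset\R^d$ is any finite design satisfying
\begin{equation}\label{eq:local}
|B(f,k)|\le Nk^{C_0}\qquad\text{for all }f\in\cH(S),\ k\ge1,
\end{equation}
where $C_0$ is fixed.

\subsection{Warm-up: ERM}

A labeling at distance $k$ from the target fits the data at least as well as the target only if a $p$-biased walk is nonpositive at time $k$. By Chernoff's bound this has probability at most $(4pq)^{k/2}$. So every ERM learner satisfies
\begin{equation}\label{eq:erm}
\P(T\ge t)\le\sum_{k\ge t}Nk^{C_0}(4pq)^{k/2}\le CNt^{C_0}(4pq)^{t/2},\qquad t\ge1.
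\end{equation}
This bounds $T$ by about $\log N/D(\frac12\|p)$, which has the right order but exceeds our lower bounds by a constant factor.

\subsection{The sharp constant}

\begin{theorem}\label{thm:learner}
Under \eqref{eq:local}, some proper learner satisfies
\[
\max_f\E\Big(T-\frac{\log N}{D}\Big)_+=o(\log N)\qquad\text{as }N\to\infty,
\]
uniformly in $S$.
\end{theorem}

The learner discards a few labels at random and then follows the posterior majority. The use of a small random perturbation to decorrelate a posterior is taken from Montanari \cite{Mon}.

\begin{proof}
Let $K=\log N$ and fix $\eps\in(0,\frac12)$, on which constants may now depend. By the minimax theorem for finite games, it suffices to achieve $\E(T-K/D)_+\le6\eps K/D+o(K)$ when $f$ is drawn from a known prior. All estimates below are uniform in the prior.

Keep each label independently with probability $\theta\in[1-\eps,1]$. Let $Y_x\in\{0,\pm1\}$ be the result, with $0$ for an erased label. The variables $Z_x=f(x)Y_x$ are i.i.d., independent of $f$, and have mean $\bar z=\theta(p-q)$. Let $g$ be drawn from the posterior, independently of $f$ given $Y$. Then $(g,Y)$ has the law of $(f,Y)$.

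The bound \eqref{eq:erm} holds for ERM on $Y$, with $1-\theta+\theta\sqrt{4pq}$ in place of $\sqrt{4pq}$. It controls the distance from the ERM output to both $f$ and $g$, so
\begin{equation}\label{eq:second}
\E|f\sd g|^2=O(K^2).
\end{equation}

\emph{Step 1: choosing $\theta$.} Let $\pi_x=\P(f(x)=1\mid Y)$. Let $c_{xy}$ be the posterior covariance of the indicators of $f(x)=1$ and $f(y)=1$. It equals the determinant of their $2\times2$ joint probability table.

Changing the value of $Y_y$ multiplies the posterior by a function $\tau(f(y))$, where $\tau(1)$, $\tau(-1)$ and $|\tau(1)-\tau(-1)|$ are all $\Theta(1)$. Such a change therefore
\begin{equation}\label{eq:tilt}
\text{moves $\pi_x$ by $\Theta(|c_{xy}|)$ and multiplies $c_{xy}$ by $\Theta(1)$.}
\end{equation}
The polynomial $V(\theta)=\E\sum_xc_{xx}=\frac12\E|f\sd g|$ is nonnegative and $O(K)$ on $[1-\eps,1]$. Differentiating label by label, and using the law of total variance and \eqref{eq:tilt}, we get
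\[
-V'(\theta)=\sum_{x,y}\E\big(\pi_x^{y\text{ kept}}-\pi_x^{y\text{ erased}}\big)^2=\Omega\Big(\E\sum_{x,y}c_{xy}^2\Big).
\]
By the mean value theorem, we can fix $\theta$ so that
\begin{equation}\label{eq:cov}
\E\sum_{x,y}c_{xy}^2=O(K).
\end{equation}

\emph{Step 2: few points are uncertain.} For $\alpha\in(0,\frac12)$, let $M_\alpha=\{x:\alpha\le\pi_x\le1-\alpha\}$. The sets $\{h\in\cH(S):h(x)=1\}$, for $x\in S$, form a class of VC dimension at most $d+1$. Under any probability measure, the $L_1$ covering numbers of such a class are bounded in terms of $d$ and the radius alone \cite{Hau}. So, given $Y$, we can split $S$ into $O_\alpha(1)$ groups within which $\P(f(x)\ne f(y)\mid Y)\le\alpha/4$.

Points $x,y\in M_\alpha$ in the same group have $c_{xy}\ge c_{xx}-\alpha/4\ge\alpha/4$. Cauchy--Schwarz and \eqref{eq:cov} give
\begin{equation}\label{eq:M}
\E|M_\alpha|^2=O_\alpha(K).
\end{equation}

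Let $\alpha_0=1/(d+2)$. By a union bound under the posterior, the majority labels of any $d+2$ or fewer points outside $M_{\alpha_0}$ are realized by a half-space. By Helly's theorem in the parameter space $\R^{d+1}$, a single $\hat f=\hat f(Y)\in\cH(S)$ realizes all of them. This is the learner's output.

We have $T\le|M_{\alpha_0}|+2\E(|f\sd g|\mid f,Y)$, so $\E T^2=O(K^2)$. For every $\alpha\le\alpha_0$,
\[
\E|(f\sd\hat f)\cap(g\sd\hat f)|=\E\sum_x\P(f(x)\ne\hat f(x)\mid Y)^2\le\E|M_\alpha|+2\alpha V(\theta).
\]
As $\alpha$ can be arbitrarily small,
\begin{equation}\label{eq:overlap}
\E|(f\sd\hat f)\cap(g\sd\hat f)|=o(K).
\end{equation}

\emph{Step 3: the noise on the mistakes is typical.} Put $\tilde Z_x=Z_x-\bar z$. We show that
\begin{equation}\label{eq:typ}
\E\Big|\sum_{x\in f\sd\hat f}\tilde Z_x\Big|=O(\sqrt K).
\end{equation}
Let $m_x$ be the posterior probability of the label $-f(x)$ at $x$, computed with $Y_x$ erased. Let $I_x=\min(1,(3m_x-1)_+)$, which does not depend on $Z_x$. Erasing $Y_x$ changes the odds at $x$ by a bounded factor. So, for a small constant $\alpha$, $I_x$ equals the indicator of $x\in f\sd\hat f$ whenever $x\notin M_\alpha$. By \eqref{eq:M}, it is enough to prove $\E(\sum_xI_x\tilde Z_x)^2=O(K)$.

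The diagonal terms contribute $O(\E T+\E|M_\alpha|)=O(K)$. For $y\ne x$, let $I_x^y$ be $I_x$ computed with $Y_y$ erased as well. Averaging over $Z_x$ or $Z_y$ kills every term containing $I_x^y$ or $I_y^x$ in the middle expression below. Together with \eqref{eq:tilt}, this gives
\[
\E[I_xI_y\tilde Z_x\tilde Z_y]=\E[(I_x-I_x^y)(I_y-I_y^x)\tilde Z_x\tilde Z_y]=O(\E c_{xy}^2).
\]
Now \eqref{eq:cov} proves \eqref{eq:typ}.

\emph{Step 4: the posterior sample is a phantom.} Let $G=\{x:g(x)\ne f(x)=\hat f(x)\}$. By \eqref{eq:overlap}, $G$ is $g\sd\hat f$ with $o(K)$ points removed in expectation. On $G$ we have $g(x)Y_x=-Z_x$. Applying \eqref{eq:typ} to $(g,Y)$ therefore gives
\begin{equation}\label{eq:ph}
\E\Big|\sum_{x\in G}Z_x+\bar z\,|g\sd\hat f|\Big|=o(K).
\end{equation}

By \eqref{eq:second}, with probability $1-o(1)$ the set $G$ belongs to the family
\[
\{(f\sd h)\setminus(f\sd h'):h\in B(f,K^2),\ h'\in\cH(S)\}.
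\]
This family depends only on $f$. It has at most $NK^{O(1)}$ members, since half-spaces induce $K^{O(1)}$ labelings on any $K^2$ points.

As $\E(q/p)^{Z_x}=1$, the sum of the $Z_x$ over a fixed set is at most $-s$ with probability at most $(q/p)^s$. By a union bound,
\[
\sum_{x\in G}Z_x\ge-\frac{(1+\eps)K}{\log(p/q)}
\]
with probability $1-o(1)$. By \eqref{eq:ph}, again with probability $1-o(1)$,
\[
|g\sd\hat f|\le\frac{(1+2\eps)K}{\theta(p-q)\log(p/q)}\le\frac{(1+6\eps)K}{D}.
\]
The left side has the law of $T$. Since $\E T^2=O(K^2)$, we conclude that $\E(T-K/D)_+\le6\eps K/D+o(K)$.
\end{proof}

We can now assemble the main results.

\begin{proof}[Proof of Theorems~\ref{thm:cube} and~\ref{thm:ball}]
Let $t_n$ be the claimed cutoff, let $0<\eps<1$, and put $k=\lceil(1-\eps)t_n\rceil$. Lemma~\ref{lem:cubecaps} for the cube, and Lemma~\ref{lem:ballcaps} for the ball, supply $e^{(1-o(1))Dt_n}$ caps of size $k$. Lemma~\ref{lem:phantom} then gives (L).

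Theorem~\ref{thm:count} gives \eqref{eq:local} with $\log N=(1+o(1))Dt_n$, both for the cube with $d\ge3$ and for the arbitrary designs of Theorem~\ref{thm:ball}. So Theorem~\ref{thm:learner} gives (U). For the square we have $N=O(1)$, and \eqref{eq:erm} applies.
\end{proof}

\subsection{Discussion}

For half-spaces on the full grid, a tail bound that is independent of $n$ exists exactly when $d\le2$. In the plane it even has the exponential rate found in \cite{BKRR} for the line. The shape of the design is essential, however: trimming the square to a disc raises the minimax loss from $O(1)$ to $(\frac23+o(1))\log n/D$.

Our loss is the symmetric difference, as in the results of \cite{BKRR} on corrupted processes. We have not treated the parameter loss in their closing question. The optimal learner comes from the minimax theorem, and we make no claim about its running time.

\textbf{Open problem:} For $d\ge3$, Theorem~\ref{thm:cube} and \eqref{eq:erm} place the worst-case loss of ERM on the grid, divided by $(d-2)\log\log n$, asymptotically between $1/D(q\|p)$ and $1/D(\frac12\|p)$. What is the exact constant for ERM?

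\begin{thebibliography}{99}
\bibitem{And} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106, 1963.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. The convex hull of the integer points in a large ball. \emph{Math. Ann.} 312, 1998.
\bibitem{BKRR} D.~Berend, A.~Kontorovich, L.~Reyzin and T.~Robinson. On biased random walks, corrupted intervals, and learning under adversarial design. arXiv:2003.13561, 2020.
\bibitem{CZ} A.~Yu. Chirkov and N.~Yu. Zolotykh. On the number of irreducible points in polyhedra. arXiv:1306.4289.
\bibitem{Chow} C.~K. Chow. On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica} 12, 1992.
\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
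\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.
\bibitem{KA} S.~Karlin and S.~F. Altschul. Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes. \emph{Proc. Natl. Acad. Sci. USA} 87, 1990.
\bibitem{Len} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{MN} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19, 2008.
\bibitem{Paj} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{SZ} V.~N. Shevchenko and N.~Yu. Zolotykh. Lower bounds for the complexity of learning half-spaces with membership queries. \emph{Algorithmic Learning Theory}, 1998.
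\bibitem{ZH} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.
\bibitem{Z} N.~Yu. Zolotykh. On the number of vertices in integer linear programming problems. arXiv:math/0611356.
\end{thebibliography}

\end{document}
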